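# NP-HARDNESS OF TILTING AN EPANECHNIKOV KERNEL ESTIMATOR TO AN INCREASING HAZARD RATE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Hall, Huang, Gifford and Gijbels (2001) make a kernel estimator of hazard rate monotone by moving the data weights as little as possible from uniformity, in terms of a power divergence $D_\rho$. If the hazard rate is to decrease, this is a convex problem. We show that if it is to increase then, for the Epanechnikov kernel and each rational $\rho\ne1$, the problem is NP-hard. With $n$ data and bandwidth $n^{-1/5}$, and for any $\delta>0$, it is NP-hard in the worst case to find the minimum divergence to within $n^{1-\delta}$, or the estimator to within $n^{1/5-\delta}$. We also construct densities, depending on $n$, whose samples produce $\exp(n^c)$ non-global local minima. When $\rho\le\frac12$, similar difficulties can be created by adding $n^{4/5}$ early failure times to a regular sample that needed no tilting.

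**KEYWORDS.** Biased bootstrap, computational complexity, empirical likelihood, increasing hazard rate, local minimum, power divergence.

**SHORT TITLE.** Hardness of tilting.

## 1. INTRODUCTION

Tilting imposes a constraint on a statistical estimator by altering the weights of the data (Hall and Presnell, 1999). Hall, Huang, Gifford and Gijbels (2001), referred to below as HHGG, used it to obtain smooth monotone estimators of hazard rate. They proved that suitable weights exist with high probability, whichever direction of monotonicity is sought. They proposed finding the weights by Newton-type iteration, and using the minimised distance as a test statistic. It is natural to ask whether their existence theorem can be supplemented by an efficient algorithm that is guaranteed to find the estimator.

There are grounds for optimism. In kernel regression the corresponding constraints are linear in the weights (Hall and Huang, 2001; Du, Parmeter and Racine, 2013). Mixing preserves decreasing hazard rate (Barlow, Marshall and Proschan, 1963), and so that constraint is convex too. Mixing does not preserve increasing hazard rate, but this is often harmless. The maximum likelihood estimator is found by isotonic regression (Grenander, 1956; Marshall and Proschan, 1965), and Chan *et al.* (2026) obtain a convex programme for quantile data by passing to the log-survival function.

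Where nonconvexity persists, attention has centred on methods of solution. Henderson and Parmeter (2009) treat tilting under nonlinear constraints, Wolters (2012) gives a heuristic for data sharpening, and Chen *et al.* (2017) study moment problems under increasing hazard rate. We know of no earlier complexity lower bound for the estimator of HHGG.

In this paper we show that, unless P = NP, no efficient algorithm with such a guarantee exists in the increasing case, even if large errors are allowed. The result concerns the Epanechnikov kernel, which HHGG used in all their numerical work. It covers every power divergence of rational index other than 1, including the empirical likelihood, Hellinger and quadratic distances.

It is well known that maximising a sum of squares over a polytope is NP-hard; see Sahni (1974) and Bodlaender *et al.* (1990). Our contribution is to reproduce that problem inside a univariate tilting problem, where the kernel and distance are fixed and only the data may be chosen. The construction also transfers local optima, and so gives lower bounds to their number that need no assumption from complexity theory.

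## 2. METHODOLOGY

*2.1. The tilted estimator.* Throughout, $K(u)=\frac34(1-u^2)_+$. For data $X_1,\dots,X_n$, a bandwidth $h$ and a probability vector $p$, write
$$\hat f(x|p)=\frac1h\sum_{i=1}^np_iK\Big(\frac{x-X_i}h\Big),\qquad \widehat S(x|p)=\int_x^\infty\hat f(u|p)\,du,\qquad \hat\lambda=\hat f/\widehat S .$$
Given $\mathcal I=[a,b]$, let $\mathcal P_+$ be the set of $p$ for which $\widehat S(b|p)>0$ and $\hat\lambda(\cdot|p)$ is nondecreasing on $\mathcal I$. Define $\mathcal P_-$ likewise for nonincreasing $\hat\lambda$. The divergences of Cressie and Read (1984) that concern us are
$$D_\rho(p)=\frac{n-\sum_i(np_i)^\rho}{\rho(1-\rho)}\quad(\rho\neq0,1),\qquad D_0(p)=-\sum_i\log(np_i).$$
The increasing estimator is $\hat\lambda(\cdot|\hat p)$, where $\hat p$ is any minimiser of $D_\rho$ over $\mathcal P_+$. Local minimisers are always required to have finite divergence.

*2.2. Convexity and compactness.* The condition $p\in\mathcal P_-$ says that $\widehat S(\cdot|p)$ is positive and log-convex on $\mathcal I$. Sums of log-convex functions are log-convex, so $\mathcal P_-$ is convex. Since $D_\rho$ is strictly convex, it has at most one local minimiser on $\mathcal P_-$, and any such minimiser is global.

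The set $\mathcal P_+$ need not be convex, but it is compact when all data exceed $a$, as they will in our examples. Indeed, $\hat\lambda(b|p)$ is at most the largest hazard rate at $b$, say $\Lambda$, among the individual kernels with $X_i+h>b$. Hence $\widehat S(b|p)\ge\frac12e^{-\Lambda(b-a)}$ on $\mathcal P_+$, and so $\mathcal P_+$ is closed. Thus $\hat p$ exists as soon as $\mathcal P_+$ contains a vector with positive components.

*2.3. A model problem.* Let $\alpha_1,\dots,\alpha_R\in\{0,1,2,3\}^k$, where $R\ge k\ge2$ and $\alpha_1,\dots,\alpha_k$ are the unit vectors $e_1,\dots,e_k$. Consider maximising
$$Q(z)=\sum_{r=1}^R(\alpha_r\cdot z)^2\quad\text{over}\quad Z=\{z\in\mathbb R^k:\ |\alpha_r\cdot z|\le1\text{ for all }r\}.\tag{2.1}$$

An instance of the *splitting problem* is a list of triples from $\{1,\dots,k\}$, with repeated entries allowed. A solution is a vector in $\{-1,1\}^k$ that is constant on none of the triples. Deciding whether a solution exists is NP-complete (Lovász, 1973; Schaefer, 1978).

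Associate the vector $e_i+e_j+e_l$ with the triple $(i,j,l)$, and call the resulting $R$ the size of the instance. A solution lies in $Z$ and has $Q=R$. Conversely,
$$z\in Z,\ Q(z)\ge R-\tfrac12\quad\Longrightarrow\quad\min_j|z_j|\ge\tfrac12\ \text{ and }\ (\operatorname{sgn}z_j)_j\text{ is a solution}.\tag{2.2}$$
This holds because each term of $Q$ must be at least $\frac12$, and a triple of equal signs would then give $|\alpha_r\cdot z|\ge\frac32$.

We shall build samples whose tilting problem imitates (2.1). The data lie near a fine lattice. Their frequencies pin the optimal weights everywhere except in small clusters, two bandwidths apart. Monotonicity forces a change of weights in one cluster to be copied, with its sign reversed, to the next. In this way one vector $z$ is carried along $\mathcal I$, and the spacings within successive clusters evaluate the forms $\alpha_r\cdot z$. To first order, all $z\in Z$ have the same cost. The term $\hat f^2$ in the constraint $\widehat S\hat f'+\hat f^2\ge0$ then lowers the cost by a multiple of $Q(z)$.

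## 3. THEORETICAL PROPERTIES

We begin with the worst case. Suppose $n$ is a fifth power, $h=n^{-1/5}$ and $\mathcal I=[0,1]$. Suppose too that the data are distinct positive rationals with $O(\log n)$ digits, and that $\mathcal P_+$ contains a vector with positive components. We refer to these restrictions as (C$_1$).

**Theorem 3.1.** *Fix a rational $\rho\ne1$ and $\delta>0$. Each of the following tasks is NP-hard, even for inputs satisfying* (C$_1$):

(a) *computing $D_\rho(\hat p)$ to within $n^{1-\delta}$;*

(b) *finding $p\in\mathcal P_+$ such that $D_\rho(p)\le D_\rho(\hat p)+n^{1-\delta}$;*

(c) *computing, for some minimiser $\hat p$, the values of $\hat\lambda(\cdot|\hat p)$ at a given list of rational points of $\mathcal I$, each to within $n^{1/5-\delta}$.*

**Remark 3.1:** *Size of the errors.* For $0<\rho<1$ we always have $0\le D_\rho\le n/\{\rho(1-\rho)\}$, so the exponent 1 in (a) cannot be raised. In the samples used for the proof, $\widehat S(1|\hat p)\ge\frac12$, and so $0\le\hat\lambda(\cdot|\hat p)\le\frac32n^{1/5}$ on $\mathcal I$. Thus it is NP-hard to improve on these trivial bounds by any power of $n$. Part (a) concerns the test statistic proposed by HHGG.

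**Remark 3.2:** *Scope.* The proof exploits the corners of $K$ at $\pm1$. It also uses the fact that the marginal cost of a weight has a finite limit, at infinity if $\rho<1$ and at zero if $\rho>1$. It does not cover smoother kernels or $\rho=1$. Nor does it conflict with the theorems of HHGG, which concern samples from a fixed density that is positive on $\mathcal I$.

The next result bears directly on local search.

**Theorem 3.2.** *Fix $\rho\ne1$ and $\delta>0$, and take $h=n^{-1/5}$ and $\mathcal I=[0,1]$. There exist $c>0$ and infinitely differentiable densities $f_n$ on $(0,\infty)$ with the following property. For a random sample of size $n$ from $f_n$, with probability tending to 1, $D_\rho$ has at least $\exp(n^c)$ local minimisers on $\mathcal P_+$ at which it exceeds $D_\rho(\hat p)+n^{1-\delta}$.*

Finally we show that a small part of the sample can be responsible. Let $\mathcal I=[0,b]$ and $h=1/\lceil n^{1/5}\rceil$, and let $x_0\in(0,b)$ be rational. Assume that $X_1,\dots,X_n$ are drawn independently from a fixed density $f$ which vanishes to the left of $x_0$, and which is positive and continuously differentiable on $[x_0,b']$ for some $b'>b$. Assume that its hazard rate satisfies $\lambda'>0$ on $[x_0,b]$. We refer to these assumptions as (C$_2$). The bandwidth is left unchanged when points are added to the sample.

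**Theorem 3.3.** *Assume* (C$_2$), *and fix a rational $\rho\le\frac12$ and $\delta>0$. There exists $c>0$ such that the following statements hold on an event whose probability tends to 1.*

(a) *For the original sample, $\hat p$ is uniform.*

(b) *From any splitting instance of size at most $n^c$ one can compute, in time polynomial in $n$ and without seeing the sample, at most $n^{4/5}$ points in $(0,x_0)$ with the following property. If they are added to the sample, and the instance has a solution, then a solution can be read in polynomial time from any function lying within $n^{-\delta}$ of the new $\hat\lambda(\cdot|\hat p)$ on $\mathcal I$.*

(c) *There is a nonrandom set of at most $n^{4/5}$ points in $(0,x_0)$ whose addition creates at least $\exp(n^{c/2})$ local minimisers at which $D_\rho$ exceeds its minimum by at least $n^{3/5-\delta}$.*

**Remark 3.3:** *Statistical accuracy.* For small $\delta$, the tolerance in (b) is much larger than the usual estimation error, $n^{-2/5}$. The values of the estimator that are hard to compute occur among the added failure times.

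## APPENDIX: *Proofs of Theorems 3.1–3.3*

*A.1. Notation.* Until section A.6 we take $h=1$. Fix an instance of (2.1), and put
$$s=\operatorname{sgn}(1-\rho),\quad m=k+1,\quad L=4R+4,\quad B=2L+\tfrac{17}4,\quad\theta=\frac1{48m}.$$
We use two small rationals, $\eta=R^{-C_0}$ and $0<\epsilon\le R^{-C_1}$. The even integer $C_0$ is chosen sufficiently large, and then the integer $C_1$ is chosen sufficiently large in terms of $C_0$ and $\rho$.

Both $O_1(V)$ and $O_2(V)$ denote quantities bounded in absolute value by $R^CV$. In $O_1$, the constant $C$ is absolute and does not depend on $C_0$. In $O_2$ it may depend on $C_0$ and $\rho$, but not on $\epsilon$ or the sample. The maximum norm is written $\|\cdot\|$.

Call $[x-1,x+1)$ the *window* of $x$, and put $\chi(u)=u\,1\{-1\le u<1\}$. For a signed measure $w$ with finitely many masses $w_y$, define
$$\bar w=\sum_yw_y,\qquad f_w(x)=\sum_yw_yK(x-y),\qquad\sigma_w(x)=\sum_yw_y\chi(y-x).$$
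The left derivative of $f_w$ is $\frac32\sigma_w$. Regard $p$ as a measure on the data. If $\widehat S(b|p)>0$, then $\hat\lambda(\cdot|p)$ is nondecreasing on $[a,b]$ if and only if
$$\sigma_p(x)+\tfrac23f_p(x)^2/\widehat S(x|p)\ge0\quad\text{for }a<x\le b.\tag{A.1}$$
Both jumps of $\chi$ are downwards, and so
$$\chi(u')\ge\chi(u)-(u-u')\quad\text{for }u'\le u.\tag{A.2}$$

*A.2. Sites and multipliers.* Begin with the lattice $\eta\mathbb Z\cap[-1,2L+3)$. For $1\le\ell\le L$ and $0\le j\le m$, replace $2\ell+j\eta$ by
$$y_{\ell j}=2\ell+j\eta+t_{\ell j},\qquad0\le t_{\ell j}\le\eta/4,\qquad t_{\ell j}=0\text{ for even }\ell.\tag{A.3}$$
These are the *free sites*, and those with a given $\ell$ form *cluster* $\ell$. The *pinned sites* are the remaining lattice points, together with four *terminal* sites $2L+3+i/2$, $0\le i\le3$.

Points of $\eta\mathbb Z\cap[0,2L+2]$, when used as arguments of $\sigma_w$, are called *nodes*. Among them are
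$$x_{\ell j}=2\ell+1+j\eta,\qquad0\le\ell\le L,\quad0\le j\le m+1.$$
The free sites in the window of $x_{\ell j}$ are the $y_{\ell i}$ with $i\ge j$ and the $y_{\ell+1,i}$ with $i<j$. Three kinds of node have a special role.

- The *links* are the $x_{\ell j}$ with $1\le\ell<L$ and $1\le j\le m$.
- For $1\le\ell\le L$, the *anchor* $x_\ell^*$ is $x_{\ell-1,m+1}$ if $s=1$, and $x_{\ell0}$ if $s=-1$.
- The *gate* $x_\ell^\circ$ is the other of these two points.

The windows of $x_\ell^*$ and $x_\ell^\circ$ contain cluster $\ell$ and no other free site. Let $\mathcal C$ be the set of links and anchors.

Append a zero to each $\alpha_r$, and let $\mathbf1=(1,\dots,1)\in\mathbb R^m$. Define
$$c_0=c_L=0,\qquad c_{4r}=\mathbf1+\alpha_r\ \ (1\le r\le R),\qquad c_{4r+2}=\mathbf1\ \ (0\le r\le R).$$
Put $d_\ell=c_{\ell-1}-c_{\ell+1}$ for odd $\ell$, and $d_\ell=0$ for even $\ell$. Thus $d_1=-\mathbf1$, $d_{L-1}=\mathbf1$, and $d_{4r\pm1}=\pm\alpha_r$ for $1\le r\le R$.

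**Lemma A.1.** *There exist numbers $\mu_x$, $x\in\mathcal C$, equal to $1+O_1(\eta)$ at anchors and lying in $[\theta\eta,2\eta]$ at links, and displacements*
$$t_{\ell j}=\eta\Big(\tfrac18+\theta\sum_{i\le j}d_{\ell i}\Big)+O_1(\eta^2)\in[\eta/20,\eta/5]\qquad(\ell\text{ odd}),\tag{A.4}$$
*such that $\psi(y)=\sum_{x\in\mathcal C}\mu_x\chi(y-x)$ equals $s$ at each free site, and satisfies $\eta/2\le1-s\psi\le3$ at each pinned site.*

*Proof.* Write $\mu_{\ell i}$ and $\mu_\ell^*$ for the multipliers of links and anchors. For even $\ell$ take $\mu_{\ell i}=\theta\eta c_{\ell i}$. This vanishes for $\ell=0,L$, where there are no links. If $y=2\ell+j\eta+t$, with $0\le j\le m$ and $0\le t<\eta$, then
$$\psi(y)=\mu_\ell^*(y-x_\ell^*)+\sum_{j<i\le m}\mu_{\ell-1,i}(y-x_{\ell-1,i})+\sum_{1\le i\le j}\mu_{\ell i}(y-x_{\ell i}).$$
The three differences in parentheses equal $s$, $1$ and $-1$ respectively, up to $O_1(\eta)$. For multipliers of the stated sizes it follows that
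$$\psi(y)=\psi(2\ell)+t+\sum_{i\le j}(\eta-\mu_{\ell-1,i}-\mu_{\ell i})+O_1(\eta^2).\tag{A.5}$$

Let $\ell$ be even. Regard $\psi(y_{\ell j})=s$, $0\le j\le m$, as equations for $\mu_{\ell-1,1},\dots,\mu_{\ell-1,m},\mu_\ell^*$. Their matrix is within $O_1(\eta)$ of a triangular matrix whose inverse has norm at most 2. Take provisionally $\mu_{\ell-1,i}=\eta-\mu_{\ell i}$, and choose $\mu^*_\ell=1+O_1(\eta)$ to make $\psi(2\ell)=s$. By (A.5) the residuals are $O_1(\eta^2)$. Hence there is an exact solution within $O_1(\eta^2)$ of these values.

Let $\ell$ be odd. The links are now fixed, and $\mu_{\ell-1,i}+\mu_{\ell i}=\eta(1+\theta d_{\ell i})+O_1(\eta^2)$. Choose $\mu_\ell^*=1+O_1(\eta)$ to make $\psi(2\ell)=s-\eta/8$. Since $|\theta\sum_{i\le j}d_{\ell i}|\le\frac1{16}$, formula (A.5) shows that the affine function $t\mapsto\psi(2\ell+j\eta+t)$ takes the value $s$ at a point satisfying (A.4).

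It remains to treat the pinned sites. If $s=1$, then $\psi$ is affine with slope $1+O_1(\eta)$ on $[2\ell-2+(m+1)\eta,2\ell]$, and $1-\eta/8\le\psi(2\ell)\le1$. Pinned sites in this interval are at least $\eta$ from its right end. If $s=-1$, then $\psi$ increases from $-1$ with slope $1+O_1(\eta)$ on $[y_{\ell m},2\ell+2)$. Pinned sites there are at least $4\eta/5$ from the left end. In either case $\psi=0$ at pinned sites belonging to none of these intervals, $1\le\ell\le L$. ∎

*A.3. Reference masses.* Lemmas A.2 and A.3 hold for any displacements allowed by (A.3).

**Lemma A.2.** *Given numbers $\xi_{\ell j}$, there is a signed measure $e$ on the non-terminal sites to the right of 1 such that $\sigma_e(x_{\ell j})=\xi_{\ell j}$ for all $\ell,j$, $\sum_y|e_y|=O_1(\|\xi\|)$, and $\sigma_e=O_1(\eta\|\xi\|)$ at all other nodes.*

*Proof.* For $1\le\ell\le L+1$ and $0\le j\le m+1$, place masses $a_{\ell j}$ and $-a_{\ell j}$ at the sites originating from $2\ell+(j-1)\eta$ and $2\ell+j\eta$, respectively. This pair contributes $a_{\ell j}\{1+O(\eta)\}$ to $\sigma_e$ at $x_{\ell-1,j}$ and, if $\ell\le L$, at $x_{\ell j}$. It contributes $O(\eta|a_{\ell j}|)$ at every other node. With $a_{0j}=0$, the equations are therefore
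$$a_{\ell j}+a_{\ell+1,j}+O_1(\eta\|a\|)=\xi_{\ell j}.$$
Their leading part has an inverse of norm at most $L+1$, so they have a solution of size $O_1(\|\xi\|)$. ∎

Put $\gamma=\frac32(\eta+\eta^{3/2})$. Give mass $\eta(1+\gamma y)$ to the site originating from the lattice point $y$, and mass $20^{i+1}$ to the $i$th terminal site. Without displacements, the value of $\sigma$ at a node $x$ would be
$$\eta\sum_{u\in\eta\mathbb Z\cap[-1,1)}u\{1+\gamma(x+u)\}=-\eta(1+\gamma x)+\tfrac13\gamma(2+\eta^2)=\eta^{3/2}+O_1(\eta^2).\tag{A.6}$$
The displacements alter this by $O_1(\eta^2)$.

Let $\beta_\ell=1$ if $\ell=4r\pm1$ with $1\le r\le R$, and $\beta_\ell=0$ otherwise. Use Lemma A.2 to adjust $\sigma$ on $\mathcal C$ and at the gates, leaving it unchanged at the other $x_{\ell j}$. We obtain a measure $w^0$, with non-terminal masses $\eta+O_1(\eta^{3/2})$, such that
$$\sigma_{w^0}=0\text{ on }\mathcal C,\qquad\sigma_{w^0}(x_\ell^\circ)=2\theta\eta^4(\beta_\ell+\eta^{1/2}),\qquad\sigma_{w^0}\ge\tfrac12\eta^{3/2}\text{ at other nodes}.\tag{A.7}$$

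**Lemma A.3.** *Let $w$ agree with $w^0$ at the terminal sites and to the left of 1, and have its other masses in $[0.9\eta,1.1\eta]$. Suppose $\sigma_w\ge-\eta/20$ at every node. Then for each $x\in(-2,B]$, either $\sigma_w(x)\ge\frac12\eta^{3/2}$, or $\sigma_w(x)\ge\sigma_w(x'')+x''-x$ for some node $x''\ge x$.*

*Proof.* If $-2<x\le-1$, all terms of $\sigma_w(x)$ are nonnegative and one exceeds $\eta/2$. If $-1<x\le0$, extending the lattice leftwards adds only negative terms. After this extension $\sigma$ decreases between lattice points, and (A.6) applies at them. In both cases the first alternative holds.

If $2L+2<x\le B$, let $i$ index the last terminal site in the window. It contributes at least $\frac14\,20^{i+1}$, while the rest of the window has mass at most $3\cdot20^i$. Again the first alternative holds.

Finally, let $x'<x\le x''$ for consecutive nodes $x',x''$. On this interval $\sigma_w$ has slope between $-2.3$ and $-1$. It has upward jumps due to the sites originating from $x'\pm1$. One of these sites is undisplaced, so a jump of at least $0.9\eta$ occurs immediately after $x'$. For $x\le x'+\eta/4$ this gives $\sigma_w(x)\ge(-0.05+0.9-0.575)\eta>\eta/4$. Beyond $x'+\eta/4$ there are no further jumps, and the second alternative holds. ∎

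*A.4. Directions of constant first-order cost.* For $g\in\mathbb R^m$ put $H_\ell(g)=(-1)^{\ell-1}(\mathbf1+\theta d_\ell)\cdot g$.

**Lemma A.4.** *The signed measures $v$ on the free sites for which $\sigma_v=0$ on $\mathcal C$ form a space $\{v[g]:g\in\mathbb R^m\}$, parametrised linearly by $\sum_{i<j}v_{y_{1i}}=\eta^3g_j$. Any signed measure $v'$ on the free sites is within $O_1(\max_{\mathcal C}|\sigma_{v'}|)$ of this space. For $v=v[g]$ we have $\|v\|=O_1(\eta^3\|g\|)$, $\bar v=0$, and*
$$\sigma_v(x_\ell^\circ)=-2\eta^4H_\ell(g)+O_1(\eta^5\|g\|),\qquad f_v(x_\ell^*)=\tfrac32s\eta^4H_\ell(g)+O_1(\eta^5\|g\|),\tag{A.8}$$
$$\tfrac23\sum_{x\in\mathcal C}\mu_xf_v(x)^2=\tfrac32\eta^8\sum_{\ell=1}^LH_\ell(g)^2+O_1(\eta^9\|g\|^2).\tag{A.9}$$

*Proof.* For any $v$ on the free sites, let $V_{\ell j}=\sum_{i<j}v_{y_{\ell i}}$. At links and anchors respectively,
$$\sigma_v(x_{\ell j})=V_{\ell j}+V_{\ell+1,j}-V_{\ell,m+1}+O_1(\eta\|v\|),\qquad\sigma_v(x_\ell^*)=sV_{\ell,m+1}+O_1(\eta\|v\|).$$
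Without the remainders, these relations determine all $V_{\ell j}$ recursively from $V_{11},\dots,V_{1m}$ and $\sigma_v|_{\mathcal C}$, by a map of norm at most $2L$. Hence the square linear map $v\mapsto(V_{11},\dots,V_{1m},\sigma_v|_{\mathcal C})$ has an inverse of norm $O_1(1)$. This proves the first two assertions and the bound on $\|v[g]\|$. For $v=v[g]$ it also gives
$$V_{\ell j}=(-1)^{\ell-1}\eta^3g_j+O_1(\eta^4\|g\|)\quad(j\le m),\qquad V_{\ell,m+1}=O_1(\eta^4\|g\|).$$
Moreover, $s\bar v=\sum_y\psi(y)v_y=\sum_x\mu_x\sigma_v(x)=0$.

By (A.3) and (A.4), $y_{\ell j}-y_{\ell,j-1}=\eta(1+\theta d_{\ell j})+O_1(\eta^2)$. Summation by parts therefore gives
$$T_\ell\equiv\sum_iv_{y_{\ell i}}(2\ell-y_{\ell i})=\sum_{j=1}^mV_{\ell j}(y_{\ell j}-y_{\ell,j-1})+V_{\ell,m+1}(2\ell-y_{\ell m})=\eta^4H_\ell(g)+O_1(\eta^5\|g\|).$$
At both $x=x_\ell^*$ and $x=x_\ell^\circ$ we have $\sigma_v(x)=-T_\ell+(2\ell-x)V_{\ell,m+1}$. Adding the two equations, and using $\sigma_v(x_\ell^*)=0$, proves the first part of (A.8).

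For $y$ in cluster $\ell$,
$$K(x_\ell^*-y)=K(x_\ell^*-2\ell)+\tfrac32s(2\ell-y)+O_1(\eta^2),$$
and $K(x_\ell^*-2\ell)=O_1(\eta)$. This proves the second part. At a link, $K(x-y)=O_1(\eta)$ for every free $y$, so $f_v(x)=O_1(\eta^4\|g\|)$. Since $\mu_x\le2\eta$ there, (A.9) follows. ∎

One more adjustment will remove an unwanted linear term. By Lemma A.4 there are numbers $\kappa_j=O_1(1)$ such that
$$\tfrac43\sum_{x\in\mathcal C}\mu_xf_{w^0}(x)f_v(x)=\sum_{j=0}^{m-1}\kappa_jv_{y_{1j}}\quad\text{for all }v=v[g].\tag{A.10}$$
Shift $y_{1j}$ by $-\epsilon\kappa_j/\psi'(y_{1j})$, for $0\le j<m$. The shifted sites still satisfy (A.3). Write $\tilde\sigma_w$ for $\sigma_w$ computed from the shifted sites; $\sigma_w$, $f_w$ and $\psi(y)$ continue to refer to the unshifted ones. Since $\psi$ is affine over each shift,
$$\sum_y\psi(y)w_y=\sum_{x\in\mathcal C}\mu_x\tilde\sigma_w(x)+\epsilon\sum_j\kappa_jw_{y_{1j}}\quad\text{for every }w.\tag{A.11}$$
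Everything constructed so far is rational. It is obtained in polynomial time by solving linear systems.

*A.5. The embedding.* For pinned $y$ put
$$\nu_y=w_y^0\{1-s\psi(y)\}^{1/(1-\rho)},$$
and let $\bar\nu$ be the sum of these numbers. By Lemma A.1, $\nu_y$ and $1/\nu_y$ are $O_2(1)$.

Consider a sample in which each datum either lies within $\epsilon^2$ of a site, after shifting, or is *remote*, meaning at least $B+\frac12$. Let $n_y$ count the data at site $y$, let $N$ count all data not at free sites, and put $\hat\nu_y=n_y/(N\epsilon)$. Set $q=\max\{3,\,3/(2|1-\rho|)\}$. Call the sample *admissible* if

- $|\hat\nu_y-\nu_y|\le\epsilon^{3/2}$ at pinned sites;
- $0<\hat\nu_y\le\epsilon^q$ at free sites, when $\rho<1$;
- $\hat\nu_y\ge\epsilon^{-q}$ at free sites, when $\rho>1$.

Put $\tau=1/100$, and define $\zeta(p)\in\mathbb R^k$ by
$$\hat\lambda(x_{4j+1}^*|p)=\epsilon f_{w^0}(x_{4j+1}^*)+\tfrac32s\theta\eta^4\epsilon\,\zeta_j(p).\tag{A.12}$$

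**Proposition A.5.** *For an admissible sample of size $n$ we may write $D_\rho(p)=A+\Gamma E(p)$, where $A$ does not depend on $p$ and $\Gamma=3\theta^2\eta^8\epsilon^2n^\rho N^{1-\rho}/|1-\rho|$, in such a way that the following hold.*

(i) *For each $z\in Z$ there is a $p$ with positive components such that $\hat\lambda(\cdot|p)$ is nondecreasing on $(-\infty,B]$, $\|\zeta(p)-z\|\le\tau$ and $E(p)\le-Q(z)+\tau$. It weights the remote data equally, and gives the other data total weight $O_2(\epsilon)$.*

(ii) *Suppose $\widehat S(B|p)>0$, $\hat\lambda(\cdot|p)$ is nondecreasing on $[0,B]$, and $E(p)\le1$. Then the non-remote data have total weight $O_2(\epsilon)$, and there is a $z\in Z$ with $\|\zeta(p)-z\|\le\tau$ and $E(p)\ge-Q(z)-\tau$.*

*Proof. Step 1: Expansion of the divergence.* Let $\phi(r)=s\{r-1-(r^\rho-1)/\rho\}$, interpreting the fraction as $\log r$ if $\rho=0$. Then $\phi\ge0$, $\phi'(r)=s(1-r^{\rho-1})$ and $\phi''(r)=|1-\rho|r^{\rho-2}$. Define
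$$J(p)=(N\epsilon)^{-1}\sum_i\phi(Np_i),$$
except that when $\rho>1$ we subtract $\phi(0)$ from each summand belonging to a free site. Then $D_\rho-\epsilon n^\rho N^{1-\rho}J/|1-\rho|$ does not depend on $p$.

Let $\epsilon w_y$ be the total weight of the data at site $y$. By Jensen's inequality, $J$ is not increased by equalising weights within each site and among the remote data. For equalised weights with $\bar w=O_2(1)$, the contributions to $J$ are as follows.

A pinned site contributes $\hat\nu_y\phi(w_y/\hat\nu_y)$. Put $r_y=w_y^0/\nu_y$, so that $\phi'(r_y)=\psi(y)$, and put $\hat w_y=r_y\hat\nu_y=w_y^0+O_2(\epsilon^{3/2})$. By Taylor's formula the contribution is $\hat\nu_y\phi(r_y)+\psi(y)(w_y-\hat w_y)+\Delta_y$, where
$$\Delta_y=\frac{(w_y-\hat w_y)^2}{\hat\nu_y}\int_0^1(1-t)\,\phi''\{(1-t)r_y+tw_y/\hat\nu_y\}\,dt\ge0.$$
Restricting the integral to $t\le\frac12$ shows that $(w_y-\hat w_y)^2=O_2(\Delta_y)$. If $w_y-w_y^0=O_2(\epsilon)$, then $\Delta_y=O_2(\epsilon^2)$.

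A free site contributes at least $sw_y-O_2(\epsilon^{3/2})$, and at most $sw_y+O_2(\epsilon^{3/2})$ if $w_y\ge\eta/2$. For $\rho>1$ this holds because the contribution is $-w_y+\hat\nu_y^{1-\rho}w_y^\rho/\rho$. For $\rho<1$ it follows from $\phi(r)\ge r-2r^{\max(\rho,1/2)}$, and from $\phi(r)\le r$ for $r\ge1$.

The remote data contribute
$$\epsilon^{-1}(1-\epsilon\Sigma)\,\phi\Big(\frac{1-\epsilon\bar w}{1-\epsilon\Sigma}\Big)=\tfrac12|1-\rho|\,\epsilon(\bar w-\bar\nu)^2+O_2(\epsilon^2),$$
where $\Sigma$ is the sum of $\hat\nu_y$ over pinned sites.

Define $J_0=\sum_{y\text{ pinned}}\{\nu_y\phi(r_y)-\psi(y)w_y^0\}$ and
$$u_w=\tilde\sigma_w+\tfrac23\epsilon f_w^2,\qquad G(w)=\sum_j\kappa_jw_{y_{1j}}-\tfrac23\sum_{x\in\mathcal C}\mu_xf_w(x)^2+\tfrac12|1-\rho|(\bar w-\bar\nu)^2.$$
Add the contributions and use (A.11). For every $p$ with $\bar w=O_2(1)$ we obtain
$$J(p)\ge J_0+\sum_{x\in\mathcal C}\mu_xu_w(x)+\sum_{y\text{ pinned}}\Delta_y+\epsilon G(w)-O_2(\epsilon^{3/2}).\tag{A.13}$$
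Equality holds, up to $O_2(\epsilon^{3/2})$, if the weights are equalised and $w_y\ge\eta/2$ at free sites. By (A.9), (A.10) and $\bar v=0$,
$$G(w^0+v[g])=G(w^0)-\tfrac32\eta^8\sum_\ell H_\ell(g)^2+O_1(\eta^9\|g\|^2).\tag{A.14}$$
We take $E=\{J-J_0-\epsilon G(w^0)\}/(3\theta^2\eta^8\epsilon)$, which determines $A$.

*Step 2: Proof of* (i). Take $g=(z,-\sum_jz_j)$. Then $H_{4r\pm1}(g)=\pm\theta\alpha_r\cdot z$ for $1\le r\le R$, and the other $H_\ell(g)$ vanish. Thus $H_\ell(g)\le\theta\beta_\ell$ and $\sum_\ell H_\ell(g)^2=2\theta^2Q(z)$.

Put $w^1=w^0+v[g]$. By (A.7) and Lemma A.4, $\sigma_{w^1}$ vanishes on $\mathcal C$ and is at least $\eta^5$ at other nodes. Lemma A.2, applied to the shifted sites, gives $w=w^1+O_2(\epsilon)$ with
$$\tilde\sigma_w=\epsilon^{3/2}-\tfrac23\epsilon f_{w^1}^2\quad\text{on }\mathcal C.$$
Hence $u_w=\epsilon^{3/2}+O_2(\epsilon^2)$ on $\mathcal C$, and $u_w\ge\frac12\eta^5$ at other nodes. The function $\frac23\epsilon f_w^2$ is nonnegative and has Lipschitz constant less than 1. Lemma A.3 therefore gives $u_w\ge\frac12\epsilon^{3/2}$ throughout $(-2,B]$.

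Let $p$ be the equalised vector corresponding to $w$. For $x\le-\frac32$ all data lie to the right of $x$, and (A.1) is immediate. For $-\frac32<x\le B$, remote data contribute nonnegatively to $\sigma_p$ and $f_p$. By (A.2) and $0<\widehat S\le1$, the left side of (A.1) is then at least
$$\epsilon\{u_w(x-\epsilon^2)-O_2(\epsilon^2)\}>0.$$
So $\hat\lambda(\cdot|p)$ is nondecreasing on $(-\infty,B]$. By (A.13) and (A.14), $E(p)=-Q(z)+O_1(\eta)+O_2(\epsilon^{1/2})$. By (A.8), $\zeta(p)=z+O_1(\eta)+O_2(\epsilon)$. This proves (i).

*Step 3: The bound on total weight in* (ii). Since $E(p)\le1$, we have $J(p)\le O_2(1)$. If $\rho<1$ then $\phi(r)\ge r/2-C(\rho)$, and $\bar w=O_2(1)$ follows at once.

Suppose $\rho>1$. Every datum satisfies $B-X_i\ge1$ or $B-X_i\le0.76$. For $|u|<1$,
$$\frac{K(u)}{\int_u^1K}=\frac{3(1+u)}{(1-u)(2+u)}\le\frac2{1-u}.$$
Thus $\hat\lambda(B|p)\le9$, and by monotonicity $\hat\lambda\le9$ on $[0,B]$. Now (A.1) implies
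$$\sum_ip_i\{\chi(X_i-x)+6K(x-X_i)\}\ge0\quad\text{for }0<x\le B.$$
Take $x=2\ell+0.99$. The expression in braces is at most $-0.8$ for data in cluster $\ell$, at most $5.5$ for pinned data, and zero for the rest. So each cluster has at most 7 times the total pinned weight. Using $\phi(r)\ge r^\rho/\rho-r$, we deduce that
$$J(p)\ge\sum_{y\text{ pinned}}\{\hat\nu_y^{1-\rho}w_y^\rho/\rho-(1+7L)w_y\}.$$
Each summand is at least $-O_2(1)$, so each is also at most $O_2(1)$. As $\rho>1$, this gives $\bar w=O_2(1)$.

*Step 4: Completion of* (ii). Let $x$ be a gate or an element of $\mathcal C$, and apply (A.1) at $x-\epsilon^2$. There $\widehat S\ge1-\epsilon\bar w$ and $f_p=\epsilon\{f_w(x)+O_2(\epsilon)\}$. With (A.2) this yields
$$u_w(x)\ge-O_2(\epsilon^2).\tag{A.15}$$
On the other hand, (A.13) and $E(p)\le1$ give $\sum\mu_xu_w(x)+\sum\Delta_y\le O_2(\epsilon)$. All $\mu_x$ are at least $\theta\eta$. Therefore $\sigma_w=O_2(\epsilon)$ on $\mathcal C$, and $w_y-w_y^0=O_2(\epsilon^{1/2})$ at pinned sites. By Lemma A.4, for some $g$,
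$$w=w^0+v[g]+O_2(\epsilon^{1/2}).$$

At the gates, (A.7), (A.8) and (A.15) now give
$$H_\ell(g)\le\theta\beta_\ell+\omega,\qquad0\le\omega=O_1(\eta^{1/2}+\eta\|g\|).$$
The cases $\ell=1,2$ show that $|\mathbf1\cdot g|\le2\omega$. The cases $\ell=4r\pm1$ then show that $|\alpha_r\cdot g|\le1+3\omega/\theta$. The $\alpha_r$ include the first $k$ unit vectors, so $\|g\|\le k+O_1(\omega)$. Consequently $\|g\|=O_1(1)$ and $\omega=O_1(\eta^{1/2})$.

Put $z=(g_1,\dots,g_k)/(1+3\omega/\theta)$. Then $z\in Z$ and $\sum_\ell H_\ell(g)^2=2\theta^2Q(z)+O_1(\eta^{1/2})$. By (A.13)–(A.15),
$$E(p)\ge-Q(z)-O_1(\eta^{1/2})-O_2(\epsilon^{1/2}).$$
By (A.8), $\zeta(p)=z+O_1(\eta^{1/2})+O_2(\epsilon^{1/2})$. This proves (ii). ∎

*A.6. Proof of Theorem 3.1.* Start from a splitting instance and take $\epsilon=R^{-C_1}$. Assign target proportions to the pinned sites, the free sites and the remote group in the ratios
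$$\epsilon\nu_y\ :\ \epsilon^{1+s(q+1)}\ :\ 1-\epsilon\bar\nu.\tag{A.16}$$
Each proportion is bounded below by a fixed negative power of $R$. Hence there is $C_2=C_2(\rho)$ such that all relative frequencies within $R^{-C_2}$ of the targets are admissible. For admissible samples $n^\rho N^{1-\rho}\ge n/2$. So, enlarging $C_2$ if necessary,
$$\Gamma\ge nR^{-C_2},\qquad\tfrac32\theta\eta^4\epsilon\ge R^{-C_2}.$$

Take $n=R^{5C_3}$, where the integer $C_3=C_3(\rho,\delta)$ is large, and round the target counts to integers summing to $n$. Choose distinct rational data with $O(\log n)$ digits within $\epsilon^2$ of the sites, and place the remote data in $(B+1,B+2)$.

Now apply the map $x\mapsto1+h(x-B)$. It multiplies hazard rates by $1/h$, and the preimage of $[0,1]$ is $[B-1/h,B]\supset[-3,B]$. By Proposition A.5(i), (C$_1$) holds. The construction takes polynomial time. So does evaluation of $A$ and $\Gamma$ to the accuracy needed below, since $\rho$ is rational. For large $C_3$ we have $n^{1-\delta}\le\Gamma/5$, and an error of $n^{1/5-\delta}$ in $\hat\lambda$ produces an error of at most $\frac14$ in $\zeta$.

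If the instance has a solution, then $E(\hat p)\le-R+\tau$ by Proposition A.5(i). If not, then $E(\hat p)\ge-R+\frac12-\tau$ by Proposition A.5(ii) and (2.2). An error of $\Gamma/5$ in $D_\rho(\hat p)$ leaves these cases distinguishable, which proves (a).

Suppose the instance has a solution, and that $p\in\mathcal P_+$ satisfies $E(p)\le E(\hat p)+\frac15$. The vector $z$ in Proposition A.5(ii) has $Q(z)\ge R-\frac12$. By (2.2), the signs of any vector within $\frac14$ of $\zeta(p)$ form a solution. An algorithm for (b) or (c) supplies such a vector, and checking its signs decides the instance. ∎

*A.7. Proof of Theorem 3.2.* In (2.1) take $R=k+1=\lfloor n^{2c}\rfloor$ and $\alpha_R=2e_1+e_2$. Let $f_n$ be a mixture, with proportions (A.16), of smooth densities supported within $\epsilon^2$ of the sites or in $(B+1,B+2)$, rescaled as in section A.6. If $c$ is small, Hoeffding's inequality shows that the sample is admissible with probability tending to 1, and then $\Gamma\ge2n^{1-\delta}$.

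Put $\Pi z=(2z_1+z_2,z_2,\dots,z_k)$. In the coordinates $z'=\Pi z$, the set $Z$ is the cube $[-1,1]^k$, and
$$Q=\sum_j(z_j')^2+\tfrac14(z_1'-z_2')^2.$$
Its maximum is $k+1$. Let $\iota$ be one of the $2^{k-1}$ vertices with $\iota_1=\iota_2$. At $\iota$ we have $Q=k$. At points of the cube with $\|z'-\iota\|=r\le\frac12$ we have $Q\le k-2r+\frac54r^2\le k-r$.

Minimise $E$ over the compact set $\{p\in\mathcal P_+:\|\Pi\zeta(p)-\iota\|\le\frac14\}$. By Proposition A.5(i), a minimiser $p_\iota$ exists and has $E(p_\iota)\le-k+\tau$. Let $z$ be given by Proposition A.5(ii), and put $r=\|\Pi z-\iota\|$. Then $r\le\frac14+3\tau$, so $E(p_\iota)\ge-k+r-\tau$. It follows that $r\le2\tau$ and $\|\Pi\zeta(p_\iota)-\iota\|\le5\tau<\frac14$.

By continuity of $\zeta$, each $p_\iota$ is a local minimiser on $\mathcal P_+$. These minimisers are distinct, and $2^{k-1}\ge\exp(n^c)$ for large $n$. Since $E(\hat p)\le-k-1+\tau$, we have $D_\rho(p_\iota)-D_\rho(\hat p)\ge(1-2\tau)\Gamma>\Gamma/2$. ∎

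*A.8. Proof of Theorem 3.3.* Let $\tilde f$, $\tilde S$ and $\tilde\lambda$ be the uniform-weight estimators for the original sample, and let $S$ be the true survival function. Work on the event that all data are at least $x_0$ and the empirical distribution function is uniformly within $n^{-9/20}$ of the true one. Its probability tends to 1.

Since $K'$ has bounded variation, integration by parts shows that $\tilde f'$, $\tilde f$ and $\tilde S$ differ from their means by $O(h^{-2}n^{-9/20})=o(1)$, uniformly. Put $u=(x-x_0)/h$ and $W(u)=\int_{-\infty}^uK$. Uniformly for $x\le b$,
$$\tilde f'(x)=h^{-1}K(u)f(x_0)+h^{-1}\int_{x_0}^{b'}K\{(x-y)/h\}f'(y)\,dy+o(1).\tag{A.17}$$
Hence, uniformly on $[x_0,b]$,
$$\tilde S\tilde f'+\tilde f^2=\tilde S\,h^{-1}K(u)f(x_0)+W(u)Sf'+W(u)^2f^2+o(1).$$
The function $Sf'+f^2=S^2\lambda'$ is bounded away from zero there. So the right side is positive for $u\ge u_0$ and large $n$, where $u_0<1$ is a constant. For $0\le u\le u_0$ its first term diverges to $+\infty$. To the left of $x_0$ we have $\tilde f'\ge0$. Thus $\tilde\lambda$ is nondecreasing on $\mathcal I$, proving (a).

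For (b), repeat vectors $\alpha_r$ until $R=\lfloor n^c\rfloor$. For (c), use the instance in section A.7 with this value of $R$. In both cases take $\epsilon=hR^{-C_1}$, and position the construction by the map $x\mapsto x_0+h(x-B-\frac12)$. The original data are then remote, and the sites lie in $(0,x_0)$.

Add one datum at each free site, and $n\epsilon\nu_y/(1-\epsilon\bar\nu)+O(1)$ data at each pinned site. Then $\hat\nu_y=\nu_y+O_2\{(n\epsilon)^{-1}\}$ at pinned sites, and $\hat\nu_y\le(n\epsilon)^{-1}$ at free sites. Here $q=3$, and $\epsilon$ is of order $n^{-1/5-cC_1}$. So the enlarged sample is admissible if $c$ is small. The number of added points is $O_2(1+n\epsilon)\le n^{4/5}$.

We must check that the vector in Proposition A.5(i) belongs to $\mathcal P_+$. The proposition gives monotonicity up to $x_0-h/2$. On $[x_0-h/2,x_0+0.8h]$, formula (A.17) bounds $\tilde f'$ below by a positive multiple of $h^{-1}$. The added points have total weight $O_2(\epsilon)=o(h)$, and so contribute only $o(h^{-1})$ to $\hat f'$. Hence $\hat f'>0$ on that interval. Beyond it, the added points contribute to neither $\hat f$ nor $\widehat S$, so $\hat\lambda=\tilde\lambda$.

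The arguments of sections A.6 and A.7 now apply. After rescaling, the coefficient of $\zeta_j$ in (A.12) has modulus $\frac32\theta\eta^4R^{-C_1}$, which exceeds $4n^{-\delta}$ for small $c$ and large $n$. This proves (b). Likewise $\Gamma\ge nh^2R^{-C(\rho)}\ge2n^{3/5-\delta}$, and $2^{k-1}\ge\exp(n^{c/2})$. This proves (c). ∎
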